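\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}

\title{Exact limits of scaled Gaussian priors in non-conjugate linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calI}{{\mathcal I}}
\newcommand{\calM}{{\mathcal M}}
\newcommand{\normal}{{\mathcal N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
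\DeclareMathOperator{\Dom}{Dom}

\begin{document}
\begin{abstract}
We determine the true solutions at which a scaled Gaussian prior, with eigenvalues of order $k^{-p}$, attains a given Sobolev minimax rate in a mildly or severely ill-posed linear inverse problem. The covariance $\calC$ and the forward operator need not share a basis. We assume only that their Sobolev scales agree at one positive order. Above smoothness $p$, the rate at $u_0$ is decided by the smoothness of $\calC^{-1}u_0$ in the basis of the forward operator, even if the scale is chosen from the data. This gives the sharp range of minimax contraction for two mildly ill-posed classes of models studied by Madhuresh. In the severely ill-posed case, minimax contraction at every smoothness can be destroyed by an arbitrarily small rank-one perturbation of the generator.

Further, we consider the backward Dirichlet heat equation on a smooth bounded domain in $\mathbb R^d$, with white noise and the Neumann Mat\'ern covariance $(1-\Delta)^{-\nu}$, $\nu>d/2$. If $\nu$ is an integer, every smooth compactly supported truth is recovered faster than any power of $1/\log n$. If it is not, every nonzero such truth has best possible rate $(\log n)^{-(\nu+j+1/4)}$ for some integer $j\ge0$, and $j=0$ when the truth is nonnegative.
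\end{abstract}
\maketitle

\section{Introduction}

A linear statistical inverse problem asks for an element $u$ of a Hilbert space $\calH$, given
\begin{equation}\label{model}
y=G(u)+\frac1{\sqrt n}\,\eta ,
\end{equation}
where $G$ is linear and injective and $\eta\sim\normal(0,\zeta)$. A common Bayesian procedure fixes a covariance $\calC$ and uses the prior $\normal(0,R^{-2}\calC)$, leaving the scale $R$ to be tuned. When the data come from a true solution $u_0$, one asks how quickly the posterior gathers around $u_0$ as $n\to\infty$.

The answer is well understood in the conjugate case, where the prior and the model are diagonal in the same orthonormal basis. Madhuresh \cite{M} studied several models in which the two bases differ. In the mildly ill-posed ones, the rates of \cite{M} are minimax at best up to the smoothness of the Cameron--Martin space of the prior. In the severely ill-posed one they are minimax at every smoothness. That paper also points out that the two bases can define different Sobolev balls, so that it is not clear which notion of smoothness should govern the rate.

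We find how far these results can be pushed. For smooth truths, neither family of Sobolev balls governs the rate. What matters is the smoothness of $\calC^{-1}u_0$ in the basis of the forward operator. A truth can therefore be infinitely smooth in both bases and still be recovered slowly. This happens in standard models. Take the backward Dirichlet heat equation on an interval, white noise, the Neumann covariance $(1-\Delta)^{-\nu}$, and a nonnegative smooth bump as the truth. With $\nu=1$ the scaled posterior contracts faster than every power of $1/\log n$. With the smoother prior $\nu=3/2$, no scale does better than $(\log n)^{-7/4}$.

Section~\ref{sec-setup} contains the setup, the definitions and the comparison with earlier work. The general theorems are stated and proved in Section~\ref{sec-main} and applied in Section~\ref{sec-examples}. Section~\ref{sec-minimax} identifies the minimax rates, and the appendix collects three auxiliary lemmas.

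\section{Contraction rates and exact rates}\label{sec-setup}

\subsection{Basic setup}

The space $\calH$ is real, separable and infinite dimensional. We assume that $D=\zeta^{-1/2}G$ is compact and injective. We read \eqref{model} as the observation of $Y(h)=\ip{Du}{h}+n^{-1/2}W(h)$, where $W$ is white noise on the data space. Let $J=D^*D$ have eigenpairs $\{e_k,\rho_k^2\}$, with $\rho_1\ge\rho_2\ge\cdots>0$. Throughout, the problem is of one of two types.
\begin{itemize}
\item It is \emph{mildly ill-posed} if $\rho_k\asymp k^{-\alpha}$ for some $\alpha>0$.
\item It is \emph{severely ill-posed} if $e^{-c_1k^\beta}\lesssim\rho_k\lesssim e^{-c_2k^\beta}$ for some $c_1,c_2,\beta>0$. We then put $\alpha=\infty$.
\end{itemize}
In both cases, for each finite $t\in(0,\alpha]$,
\begin{equation}\label{decay}
\rho_l/\rho_k\lesssim(k/l)^t\qquad(l\ge k).
\end{equation}
In the severe case this follows from monotonicity when $l/k$ is bounded, and from the exponential bounds when $l/k$ is large.

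The covariance $\calC$ has eigenpairs $\{\varphi_k,\lambda_k\}$ with $\lambda_k\asymp k^{-p}$ and $p>1$. In the notation of \cite{M}, $p=1+2\delta$. The posterior under the prior $\normal(0,R^{-2}\calC)$ is denoted by $\mu^y_{n,R}$.

A Riesz basis is the image of an orthonormal basis under a bounded invertible operator. For a Riesz basis $x=\{x_k\}$ and $u=\sum u_kx_k$, put
\[
P^x_Nu=\sum_{k\le N}u_kx_k,\qquad E^x_N(u)^2=\sum_{k>N}u_k^2,\qquad \|u\|_{x,t}^2=\sum_kk^{2t}u_k^2\quad(t\in\mathbb R).
\]
For $t>0$ the Sobolev and Besov spaces of the basis are
\[
\calH^t(x)=\{u:\|u\|_{x,t}<\infty\}\ \subset\ \calB^t(x)=\{u:\sup_NN^tE^x_N(u)<\infty\}.
\]
We say that $u$ has \emph{exact order $t$ in $x$} if $E^x_N(u)\asymp N^{-t}$. Inclusions between these spaces are continuous, by the closed graph theorem. For orthonormal bases, $\calH^t(x)=\calH^t(z)$ also gives $\|\cdot\|_{x,-t}\asymp\|\cdot\|_{z,-t}$, by duality.

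\subsection{Definition of contraction rates}

For $\gamma>0$ set
\[
\xi_n(\gamma)=N_n^{-\gamma},\qquad
N_n=\begin{cases}n^{1/(1+2\alpha+2\gamma)}&\text{in the mild case},\\ (\log n)^{1/\beta}&\text{in the severe case}.\end{cases}
\]
Under Assumption~\ref{assum} below, $\xi_n(\gamma)$ is the minimax rate over balls of $\calH^\gamma(\varphi)$; see Section~\ref{sec-minimax}.

A \emph{scaled posterior} is a mixture $\Pi_n=\int\mu^y_{n,R}\,\pi_n(dR\mid y)$, where $\pi_n$ is any Markov kernel. This covers deterministic scales, empirical Bayes scales and hyperpriors on the scale.

\begin{definition}
The sequence $\Pi_n$ contracts at rate $\xi_n$ at $u_0$ if $\Pi_n\{u:\|u-u_0\|>M\xi_n\}\to0$ in probability under $u_0$, for some constant $M$. We write $\calM_\gamma$ for the set of $u_0$ at which some sequence of scaled posteriors, possibly depending on $u_0$, contracts at rate $\xi_n(\gamma)$.
\end{definition}

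Some of our lower bounds cover more than the choice of a scale. Let $D\calC^{1/2}f_k=\sigma_kh_k$ be a singular value decomposition, with $\sigma_1\ge\sigma_2\ge\cdots>0$. A \emph{spectral estimator} is a convergent series
\[
\hat u_q=\sum_kq_k\,\sigma_k^{-1}Y(h_k)\,\calC^{1/2}f_k,\qquad 1\ge q_1\ge q_2\ge\cdots\ge0 .
\]
All the means of the $\mu^y_{n,R}$ have this form. So do iterated Tikhonov regularization and spectral cut-off preconditioned by $\calC$, and the posterior means recentred by these two methods in \cite{AM}.

\begin{definition}
We call $\xi_n$ the \emph{exact rate} at $u_0$ if $\mu^y_{n,R_n}$ contracts at this rate for some deterministic $R_n$, and for every positive sequence $\eps_n\to0$,
\[
\PP\Big(\inf_q\|\hat u_q-u_0\|\le\eps_n\xi_n\Big)\to0,\qquad
\sup_{R>0}\mu^y_{n,R}\{u:\|u-u_0\|\le\eps_n\xi_n\}\to0 ,
\]
the latter in (outer) probability.
\end{definition}

The infimum is inside the probability, so $q$ may depend on both the data and the truth.

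\subsection{Our contribution and relation to previous work}

In the conjugate mild case, scaling gives the minimax rate up to $\gamma=p+2\alpha$ \cite{KVZ1}, and recentring the prior removes this restriction \cite{AM}. In the conjugate severe case there is no restriction \cite{KVZ2,ASZ}. The elements at which a spectral method attains a given rate are characterized by spectral tails in \cite{Neu,HW}. There the penalty and the loss use the same norm.

Non-conjugate priors are treated in \cite{ALS,Ray,M}, and later in \cite{GVY,Mathe} under a link condition $\|Du\|\asymp\|\psi(\calC)u\|$. In the mild case this condition says that $\calH^\alpha(\varphi)=\calH^\alpha(e)$. It goes back to Natterer \cite{Nat}, who obtained optimal deterministic rates for $\gamma\le p+\alpha$. Math\'e \cite{Mathe} reaches $p+2\alpha$ under a further lifting condition. These results bound the error from above. In the severe case a link condition forces the two Sobolev scales to agree at every order, which excludes the slow rates found below. Boundary effects on the rates of smoothing splines were observed by Rice and Rosenblatt \cite{RR}. In Theorem~\ref{thm-heat} the effect occurs although the truth vanishes near the boundary.

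Several of our tools are borrowed. The vectors $\calC^{1/2}f_k$ span the likelihood-informed directions of \cite{Spa}, and they generate the shifted Hilbert scale of \cite{EN}. Under a link condition in the mild case, the Riesz basis property in Proposition~\ref{prop-diag} follows from the Heinz inequality, as in \cite{Nat,Mathe}. We replace that step by a stable sampling inequality in the sense of \cite{AHP}. We then use the standard passage from Jackson and Bernstein inequalities to norm equivalences \cite{Dah}, which joins two overlapping scales in the spirit of \cite{Wol}. The moment argument in Theorem~\ref{thm-heat} comes from work on the fractional Calder\'on problem \cite{FGKU}.

\subsubsection{Our contribution}
Items 1 and 2 assume that the two Sobolev scales agree at one positive order. We verify this in the models of items 3 and 4.
\begin{itemize}
\item[1)] \textbf{Proposition~\ref{prop-diag}:} The problem becomes conjugate after a bounded invertible change of coordinates, in the severe as well as the mild case.
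\item[2)] \textbf{Theorems~\ref{thm-sets} and \ref{thm-exact}:} We identify $\calM_\gamma$ for every $\gamma$, and prove matching upper and lower bounds at individual truths.
\item[3)] \textbf{Subsections~\ref{sub-meyer}--\ref{sub-severe}:} We find the sharp smoothness ranges for the Meyer wavelet model and the mildly ill-posed perturbation class of \cite{M}. We show that the severely ill-posed result of \cite{M} fails if the perturbation is moved inside the exponential.
\item[4)] \textbf{Subsection~\ref{sub-heat}:} For the Dirichlet heat equation with a Neumann Mat\'ern prior, we prove a dichotomy between integer and non-integer orders that holds at every nonzero smooth compactly supported truth.
\end{itemize}

\section{Diagonalization and contraction theorems}\label{sec-main}

\subsection{Contraction theorems}

We impose one condition on the relative position of the two bases.

\begin{assumption}\label{assum}
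There is $\theta>0$ such that $\calH^\theta(\varphi)=\calH^\theta(e)$.
\end{assumption}

The order $\theta$ may be arbitrarily small. In particular $\varphi_k$ need not lie in the range of $G^*$, as it does in the examples of \cite{M}.

\begin{theorem}\label{thm-sets}
Under Assumption~\ref{assum},
\[
\calM_\gamma=\begin{cases}
\calB^\gamma(\varphi),&0<\gamma\le p,\\
\calC\,\calB^{\gamma-p}(e),&p<\gamma<p+2\alpha,\\
\calC\,\calH^{2\alpha}(e),&\gamma=p+2\alpha,\\
\{0\},&\gamma>p+2\alpha.
\end{cases}
\]
The last two lines occur only in the mild case. For $\gamma\le p+2\alpha$ the rate is attained with $R_n^2=nN_n^{-p-2\alpha}$ in the mild case, and with $R_n=n^{1/4}$ in the severe case.
\end{theorem}

\begin{theorem}\label{thm-exact}
Under Assumption~\ref{assum}, let $u_0=\calC z$, where $z$ has exact order $t\in(0,2\alpha)$ in $e$. Then $\xi_n(p+t)$ is the exact rate at $u_0$.
\end{theorem}

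\begin{corollary}\label{cor}
Under Assumption~\ref{assum}, put
\[
\theta^*=\sup\{t>0:\calH^t(\varphi)\subset\calH^t(e)\},\qquad \gamma^*=p+\min(2\alpha,\theta^*).
\]
The inclusion $\calH^\gamma(\varphi)\subset\calM_\gamma$ holds for $\gamma<\gamma^*$ and fails for $\gamma>\gamma^*$. It holds at $\gamma=\gamma^*<\infty$ if $\calH^{\gamma-p}(\varphi)\subset\calH^{\gamma-p}(e)$. In the severe case it holds for all $\gamma$ if and only if $\theta^*=\infty$.
\end{corollary}

We derive these statements from the following proposition, whose proof is deferred to Subsection~\ref{sub-diag}. Define
\[
\tau_k=k^{p/2}\sigma_k,\qquad v_k=k^{p/2}\calC^{1/2}f_k,\qquad w_k=\tau_k^{-2}Jv_k .
\]
Since $\calC^{1/2}J\calC^{1/2}f_k=\sigma_k^2f_k$, the systems $v$ and $w$ are biorthogonal, and
\begin{equation}\label{relations}
Dv_k=\tau_kh_k,\qquad Jv_k=\tau_k^2w_k,\qquad \calC w_k=k^{-p}v_k .
\end{equation}

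\begin{proposition}\label{prop-diag}
Under Assumption~\ref{assum}:
\begin{itemize}
\item[(a)] $\rho_{Lk}\lesssim\tau_k\lesssim\rho_{\lceil k/2\rceil}$ for some integer $L$;
\item[(b)] $v$ and $w$ are dual Riesz bases of $\calH$;
\item[(c)] $\calH^t(w)=\calH^t(e)$ for every finite $t\in(0,2\alpha]$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-sets}]
Write $u_0=\sum u_kv_k$ and $\xi_n=\xi_n(\gamma)$. By \eqref{relations}, the prior makes the coordinates $\ip{u}{w_k}$ independent with laws $\normal(0,R^{-2}k^{-p})$. The likelihood depends on the data only through
\[
y_k=\tau_k^{-1}Y(h_k)=u_k+\delta_kg_k,\qquad \delta_k=(\sqrt n\,\tau_k)^{-1},
\]
where the $g_k$ are independent standard normals. So the posterior coordinates are independent with laws
\begin{equation}\label{posterior}
\normal(q_ky_k,\ q_k\delta_k^2),\qquad q_k=\frac{n\sigma_k^2}{R^2+n\sigma_k^2}.
\end{equation}
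Also $\hat u_q=\sum q_ky_kv_k$ for every spectral estimator. By (b), the norm of $\calH$ is equivalent to the $\ell^2$ norm of the coordinates.

Put $m=p+2\alpha$. We first show that $\calM_\gamma$ equals $\calB^\gamma(v)$ for $\gamma<m$, equals $\calH^m(v)$ for $\gamma=m$, and equals $\{0\}$ for $\gamma>m$.

\smallskip\noindent\textbf{The upper bound.}
Draw the data under $u_0$, and then draw $u$ from the posterior. The coordinates of $u-u_0$ are independent normals with means $-(1-q_k)u_k$ and variances $V_k\le2q_k\delta_k^2$. The squared norm of their centred part has mean $\sum V_k$ and variance $2\sum V_k^2$. By Chebyshev's inequality, it suffices to show that
\begin{equation}\label{upper}
\sum(1-q_k)^2u_k^2\lesssim\xi_n^2,\qquad\sum V_k\lesssim\xi_n^2,\qquad\max_k V_k=o(\xi_n^2).
\end{equation}

In the mild case (a) gives $\sigma_k^2\asymp k^{-m}$. With the stated scale,
\[
1-q_k\lesssim\min\{1,(k/N_n)^m\},\qquad V_k\lesssim n^{-1}k^{2\alpha}\min\{1,(N_n/k)^m\}.
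\]
Since $m-2\alpha>1$ and $N_n^{1+2\alpha}/n=\xi_n^2$, the last two bounds in \eqref{upper} follow. The first follows by summing over dyadic blocks if $\gamma<m$ and $u_0\in\calB^\gamma(v)$. It is immediate if $\gamma=m$ and $u_0\in\calH^m(v)$.

We always have $V_k\le2R^{-2}k^{-p}$. With $R_n=n$, this shows that $0\in\calM_\gamma$ for every $\gamma$. In the severe case, with $R_n=n^{1/4}$, it gives the last two bounds in \eqref{upper}. In that case (a) also gives $1-q_k\le n^{-1/2}\sigma_k^{-2}\le n^{-1/4}$ for $k\le cN_n$, if $c$ is small and $n$ is large. So the first sum is $O(n^{-1/2})+E^v_{\lfloor cN_n\rfloor}(u_0)^2$ at most, which is $O(\xi_n^2)$ for $u_0\in\calB^\gamma(v)$.

\smallskip\noindent\textbf{The lower bound.}
Let $\calI=\{k:g_k\operatorname{sign}(u_k)\le-1\}$, with $\operatorname{sign}(0)=1$. This set contains each $k$ independently with probability $p_0=\PP(g_1\le-1)$. For $k\in\calI$, the two terms of $q_ky_k-u_k=q_k\delta_kg_k-(1-q_k)u_k$ have the same sign. Hence there is $c_0>0$ such that, simultaneously for all spectral estimators,
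\begin{equation}\label{pathwise}
\|\hat u_q-u_0\|^2\ge c_0\sum_{k\in\calI}\big(q_k^2\delta_k^2+(1-q_k)^2u_k^2\big).
\end{equation}

Let $N=\lceil K'N_n\rceil$ and $N/2<k\le N$. In the mild case, $N\delta_k^2\gtrsim(K')^{1+2\alpha}\xi_n^2$. In the severe case, $\delta_k\ge1$ once $K'$ and $n$ are large. With probability tending to one, $\calI$ contains at least $p_0N/4$ of these indices. Since $q$ is nonincreasing, for every $K$ we can therefore choose $K'$ so that
\begin{equation}\label{noise}
\PP\big(\|\hat u_q-u_0\|\ge K\xi_n\text{ for all }q\text{ with }q_N\ge\tfrac12\big)\to1 .
\end{equation}

Suppose that a scaled posterior contracts at rate $\xi_n$ with constant $M$, and take $K=2M$. If the weights \eqref{posterior} have $q_N<1/2$, then $R^2>n\sigma_N^2$, and so $1-q_k\ge\frac12\min\{1,\sigma_N^2/\sigma_k^2\}$ for all $k$. Put
\[
b_N^2=\sum_k\min\{1,\sigma_N^4/\sigma_k^4\}\,u_k^2 .
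\]
By \eqref{pathwise} and Lemma~\ref{lem-prob}(a), with probability at least $p_0/2$ all these posterior means have error at least $cb_N$, where $c^2=c_0p_0/8$.

Assume that $cb_N\ge2M\xi_n$ for infinitely many $n$. For those $n$, with probability at least $p_0/2-o(1)$, every posterior mean has error at least $2M\xi_n$. By Lemma~\ref{lem-prob}(b), every $\mu^y_{n,R}$ then gives mass at most $1/2$ to the ball of radius $M\xi_n$ about $u_0$. So does every mixture, which is a contradiction.

The numbers $\lceil K'N_n\rceil$ include all large integers, so $b_N\lesssim N^{-\gamma}$. As $b_N\ge E^v_N(u_0)$, we get $u_0\in\calB^\gamma(v)$. In the mild case we also get
\[
\sum_{k\le N}k^{2m}u_k^2\lesssim N^{2m}b_N^2\lesssim N^{2(m-\gamma)}.
\]
This forces $u_0\in\calH^m(v)$ if $\gamma=m$, and $u_0=0$ if $\gamma>m$.

\smallskip\noindent\textbf{Identification of the spaces.}
By \eqref{relations}, $\calH^{p+t}(v)=\calC\calH^t(w)$ and $\calB^{p+t}(v)=\calC\calB^t(w)$ for $t>0$. By (c) and Lemma~\ref{lem-scales}, we may replace $w$ by $e$ in the first identity for $t\le2\alpha$, and in the second for $t<2\alpha$. This settles $\gamma>p$. For small $t>0$ it also gives
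\[
\calH^{p+t}(v)=\calC\calH^t(e)=\calC\calH^t(\varphi)=\calH^{p+t}(\varphi).
\]
Lemma~\ref{lem-scales} then yields $\calB^\gamma(v)=\calB^\gamma(\varphi)$ for $\gamma\le p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}]
Put $\gamma=p+t$. The upper bound is contained in Theorem~\ref{thm-sets}. By Proposition~\ref{prop-diag}(c) and Lemma~\ref{lem-scales}(c), $z$ has exact order $t$ in $w$. By \eqref{relations} and Lemma~\ref{lem-scales}(d), $u_0$ has exact order $\gamma$ in $v$, and there is an integer $Q$ such that $\sum_{l<k\le Ql}u_k^2\gtrsim l^{-2\gamma}$ for all $l$.

Take $N$ as in \eqref{noise} with $K=1$. This deals with all $q$ having $q_N\ge1/2$. For all other $q$, \eqref{pathwise} gives
\[
\|\hat u_q-u_0\|^2\ge\frac{c_0}4\sum_{k\in\calI,\,k>N}u_k^2 .
\]
Fix $j$, and apply Lemma~\ref{lem-prob}(a) to the independent blocks $(Q^iN,Q^{i+1}N]$, $0\le i<j$. With probability at least $1-(1-p_0/2)^j$, the last sum is at least a constant times $(Q^jN)^{-2\gamma}$. Hence
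\[
\limsup_n\PP\Big(\inf_q\|\hat u_q-u_0\|\le\eps_n\xi_n\Big)\le(1-p_0/2)^j,
\]
and we let $j\to\infty$. Now apply this with $\sqrt{\eps_n}$ in place of $\eps_n$. By Lemma~\ref{lem-prob}(b), with probability tending to one every $\mu^y_{n,R}$ gives mass at most $\sqrt{\eps_n}$ to the ball of radius $\eps_n\xi_n$ about $u_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The cases $\gamma\le p$ and $\gamma>p+2\alpha$ are immediate from Theorem~\ref{thm-sets}. Otherwise let $t=\gamma-p$, so that $\calH^\gamma(\varphi)=\calC\calH^t(\varphi)$. The inclusion holds if $\calH^t(\varphi)\subset\calH^t(e)$, and by Lemma~\ref{lem-scales} this is so for $t<\theta^*$. Conversely, the inclusion implies $\calH^t(\varphi)\subset\calB^t(e)$, and the same lemma gives $t\le\theta^*$.
\end{proof}

\subsection{Reduction to a conjugate model}\label{sub-diag}

\begin{proof}[Proof of Proposition~\ref{prop-diag}]
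Put $s=p/2$ and $S=\calC^{1/2}J\calC^{1/2}$. By Lemma~\ref{lem-scales} we may assume $\theta\le\alpha$. By the same lemma there is an integer $L$ such that $(I-P^e_{LN})P^\varphi_N$ and $(I-P^\varphi_{LN})P^e_N$ have norm at most $1/2$ for all $N$. Then $\|(I-P^e_{LN})u\|\le\frac12\|u\|+\|(I-P^\varphi_N)u\|$. This gives the first of the following inequalities, and the second is symmetric:
\begin{align}
\|u\|&\le2\|P^e_{LN}u\|+2\|(I-P^\varphi_N)u\|,\label{samp1}\\
\|u\|&\le2\|P^\varphi_{LN}u\|+2\|(I-P^e_N)u\|.\label{samp2}
\end{align}

\smallskip\noindent\textbf{Singular values.}
The conditions $P^\varphi_{N-1}f=0$ and $P^e_{N-1}\calC^{1/2}f=0$ define a subspace of codimension at most $2N-2$. On it, $\|D\calC^{1/2}f\|\lesssim\rho_NN^{-s}\|f\|$. On the other hand, if $f\in\Ran P^\varphi_N$ and $u=\calC^{1/2}f$, then \eqref{samp1} gives
\[
\|Du\|\ge\rho_{LN}\|P^e_{LN}u\|\ge\tfrac12\rho_{LN}\|u\|\gtrsim\rho_{LN}N^{-s}\|f\|.
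\]
By the min-max theorem,
\begin{equation}\label{sv}
\sigma_{2N-1}\lesssim N^{-s}\rho_N,\qquad\sigma_N\gtrsim N^{-s}\rho_{LN}.
\end{equation}
This proves (a). In the next two steps, $M=LN$.

\smallskip\noindent\textbf{A Bernstein inequality.}
Let $f\in\operatorname{span}\{f_1,\dots,f_N\}$ and $z=J\calC^{1/2}S^{-1}f$. Then $\calC^{1/2}z=f$ and $\|J^{-1/2}z\|^2=\ip{S^{-1}f}{f}\le\sigma_N^{-2}\|f\|^2$. By \eqref{sv},
\[
\|(I-P^e_M)z\|\le\rho_M\|J^{-1/2}z\|\lesssim N^s\|f\|.
\]
Also $\|P^\varphi_{LM}z\|\lesssim N^s\|\calC^{1/2}z\|$, so \eqref{samp2} gives $\|z\|\lesssim N^s\|f\|$. For $k>M$, \eqref{decay} gives $k^\theta\lesssim M^\theta\rho_M/\rho_k$. Using Assumption~\ref{assum}, we obtain
\[
\|f\|_{\varphi,s+\theta}\asymp\|z\|_{\varphi,\theta}\asymp\|z\|_{e,\theta}
\lesssim M^\theta\big(\|z\|+\rho_M\|J^{-1/2}z\|\big)\lesssim N^{s+\theta}\|f\|.
\]
Writing $P^f$ for the projections of the orthonormal basis $\{f_k\}$, we conclude that
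\begin{equation}\label{bernstein}
\|(I-P^\varphi_l)P^f_N\|\lesssim(N/l)^{s+\theta}\qquad(l\ge N).
\end{equation}

\smallskip\noindent\textbf{A Jackson inequality.}
Now let $f$ be orthogonal to $f_1,\dots,f_{2M}$, and put $u=\calC^{1/2}f$. By \eqref{sv},
\[
\|P^e_Mu\|\le\rho_M^{-1}\|Du\|\le\rho_M^{-1}\sigma_{2M}\|f\|\lesssim N^{-s}\|f\|.
\]
Also $\|(I-P^\varphi_N)u\|\lesssim N^{-s}\|f\|$, so \eqref{samp1} gives $\|u\|\lesssim N^{-s}\|f\|$. For $k\le M$, \eqref{decay} gives $k^{-\theta}\lesssim M^{-\theta}\rho_k/\rho_M$. Using the dual form of Assumption~\ref{assum}, we obtain
\[
\|f\|_{\varphi,-s-\theta}\asymp\|u\|_{\varphi,-\theta}\asymp\|u\|_{e,-\theta}
\lesssim M^{-\theta}\big(\|u\|+\rho_M^{-1}\|Du\|\big)\lesssim N^{-s-\theta}\|f\|.
\]
Thus $\|P^\varphi_k(I-P^f_{2LN})\|\lesssim(k/N)^{s+\theta}$ for all $k$ and $N$. Take adjoints and choose $N=\lfloor l/(2L)\rfloor$; the case $l<2L$ is trivial. This gives
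\begin{equation}\label{jackson}
\|(I-P^f_l)P^\varphi_k\|\lesssim(k/l)^{s+\theta}\qquad(l\ge k).
\end{equation}

\smallskip\noindent\textbf{Conclusion.}
The exponent in \eqref{bernstein} and \eqref{jackson} exceeds $s$. By Lemma~\ref{lem-scales}(b), the bases $\{f_k\}$ and $\{\varphi_k\}$ define equivalent norms of order $s$, and hence of order $-s$. For finite sums, therefore,
\[
\Big\|\sum c_kv_k\Big\|^2\asymp\Big\|\sum k^sc_kf_k\Big\|_{\varphi,-s}^2\asymp\sum c_k^2 .
\]
The $v_k$ have dense span because $\calC^{1/2}$ has dense range. This proves (b).

In the mild case, (a) and \eqref{relations} give $\calH^{2\alpha}(w)=\Ran J=\calH^{2\alpha}(e)$, and (c) follows from Lemma~\ref{lem-scales}. In the severe case, note that for $z=Ju$,
\[
\sum\rho_k^{-4}\ip{z}{e_k}^2=\|u\|^2\asymp\sum\tau_k^{-4}\ip{z}{v_k}^2 .
\]
Here $\ip{z}{v_k}$ are the coordinates of $z$ in $w$. Apply this to finite combinations of the $e_k$ and of the $w_k$, and use (a). For some $c,C>0$ and all $l\ge N$, we get
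\[
\|(I-P^w_l)P^e_N\|+\|(I-P^e_l)P^w_N\|\lesssim\min\{1,e^{CN^\beta-cl^\beta}\}.
\]
The right side is $O((N/l)^t)$ for every $t$, so Lemma~\ref{lem-scales}(b) gives (c).
\end{proof}

\section{Examples}\label{sec-examples}

In each example we check Assumption~\ref{assum}, and then compute either $\theta^*$ or the exact order of $\calC^{-1}u_0$. We write $a\otimes a$ for the operator $u\mapsto\ip{u}{a}a$.

\subsection{Deconvolution with Meyer wavelet priors}\label{sub-meyer}

In the first example of \cite{M}, the problem is mildly ill-posed, and $\ip{\varphi_j}{e_k}=0$ unless $j/k$ lies between two fixed positive constants. The minimax rate is obtained there for $\gamma\le p/2$.

\begin{theorem}
In this model, $\calH^\gamma(\varphi)\subset\calM_\gamma$ if and only if $\gamma\le p+2\alpha$.
\end{theorem}

\begin{proof}
Both $(I-P^e_l)P^\varphi_N$ and $(I-P^\varphi_l)P^e_N$ vanish when $l/N$ is large. By Lemma~\ref{lem-scales}(b) the two scales agree at all orders, and Corollary~\ref{cor} applies.
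\end{proof}

\subsection{Inversion with linear perturbations}\label{sub-pert}

The second example of \cite{M} takes $G$ compact, self-adjoint and positive definite, with eigenbasis $\{b_k\}$, and
\[
\zeta=(G^{-r}+K_1)^{-2},\qquad\calC=(G^{-t}+K_2)^{-l}.
\]
Here $0\le r<1$, the operators $K_1,K_2$ are bounded and positive semidefinite, and $K_1=0$ if $r=0$. The exponents are fixed by $G^{1-r}b_k=k^{-\alpha}b_k$. Put $\kappa=\alpha t/(1-r)$, so that $G^{-t}b_k=k^\kappa b_k$, and assume $p=\kappa l>1$. For $t>1-r$ and $l\le2$, the rate found in \cite{M} is $\xi_n(\min\{\gamma(1-r)/t,\,p/2\})$, which is slower than $\xi_n(\gamma)$. We allow all $t,l>0$ with $\kappa l>1$.

\begin{theorem}\label{thm-pert}
In this model the following hold.
\begin{itemize}
\item[(a)] For all $K_1,K_2$, we have $\calH^\gamma(\varphi)\subset\calM_\gamma$ when $\gamma\le p+\min(\alpha,\kappa)$. If $K_1=0$, this extends to $\gamma\le p+\min(2\alpha,\kappa)$.
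\item[(b)] With $K_1=0$, some rank-one $K_2$ of arbitrarily small norm gives $\gamma^*=p+\min(2\alpha,\kappa)$.
\item[(c)] With $r>0$ and $K_2=0$, some rank-one $K_1$ of arbitrarily small norm gives $\gamma^*=p+\alpha$.
\end{itemize}
So the first range in (a) is the best possible over the class when $r>0$, and the second is the best possible over the subclass $K_1=0$.
\end{theorem}

\begin{proof}
(a) The operator $G^{-t}+K_2$ has the same domain as $G^{-t}$, and its $k$th eigenvalue lies in $[k^\kappa,k^\kappa+\|K_2\|]$. So $\lambda_k\asymp k^{-p}$ and $\calH^\kappa(\varphi)=\calH^\kappa(b)$.

Next, $D=UG^{1-r}$ with $U=I+K_1G^r$. If $Ux=0$, then $\ip{G^rx}{x}+\ip{K_1G^rx}{G^rx}=0$, so $x=0$. As $K_1G^r$ is compact, $U$ is invertible. Hence $\rho_k\asymp k^{-\alpha}$ and $\calH^\alpha(e)=\Ran D^*=\calH^\alpha(b)$. Assumption~\ref{assum} thus holds with $\theta=\min(\alpha,\kappa)$. If $K_1=0$, then $e=b$ and it holds with $\theta=\kappa$. Now apply Corollary~\ref{cor}.

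(b) Let $a=\sum a_kb_k$ with $a_k=k^{-1/2}/\log(k+1)$. This vector lies in no $\calH^\chi(b)$ with $\chi>0$. Take $K_2=\eps\,a\otimes a$ with $\eps>0$. Choose $j$ with $\ip{a}{\varphi_j}\ne0$, and let $\omega$ be the eigenvalue of $G^{-t}+K_2$ at $\varphi_j$. Then
\[
(k^\kappa-\omega)\ip{\varphi_j}{b_k}=-\eps\ip{a}{\varphi_j}\,a_k .
\]
So $\varphi_j\notin\calH^{\kappa+\chi}(e)$ for every $\chi>0$, and $\theta^*=\kappa$.

(c) Take $K_1=\eps\,a\otimes a$ with the same $a$. Now $\varphi=b$ and $J=G^{1-r}XG^{1-r}$, where
\[
X=U^*U=I+K_1G^r+G^rK_1U .
\]
Choose $j$ with $\ip{X^{-1}G^ra}{b_j}\ne0$. Suppose that $b_j\in\calH^{\alpha+\chi}(e)$ for some $0<\chi<\min\{\alpha,\alpha r/(1-r)\}$. Then $x_N=J^{-1}P^e_Nb_j$ is a Cauchy sequence for the norm $\|\cdot\|_{e,\chi-\alpha}\asymp\|\cdot\|_{b,\chi-\alpha}$. So $G^{1-r}x_N$ converges in $\calH^\chi(b)$ to some $x$, and $Jx_N\to b_j$ gives $Xx=j^\alpha b_j$.

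The vectors $Xx$, $x$ and $G^rK_1Ux$ all lie in $\calH^\chi(b)$. Hence so does
\[
K_1G^rx=\eps j^\alpha\ip{X^{-1}G^ra}{b_j}\,a .
\]
This contradicts the choice of $a$. Therefore $\theta^*=\alpha$.
\end{proof}

\subsection{Perturbations of severely ill-posed problems}\label{sub-severe}

Let $\Lambda\varphi_k=k^\beta\varphi_k$, let $K$ be bounded and positive semidefinite, and let the noise be white. For $G=(e^\Lambda+K)^{-1}$, the minimax rate is obtained in \cite{M} for every $\gamma$. In an evolution equation it is the generator that is perturbed, and this changes the answer.

\begin{theorem}\label{thm-severe}
Let $G=e^{-(\Lambda+K)}$. Then $\calH^\gamma(\varphi)\subset\calM_\gamma$ for $\gamma\le p+\beta$. For each $\chi\in(0,\beta)$ there is a rank-one $K$ of arbitrarily small norm for which the exact rate at $u_0=\varphi_1$ is $(\log n)^{-(p+\beta+\chi)/\beta}$. So the bound $p+\beta$ is the best possible over the class.
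\end{theorem}

\begin{proof}
The $e_k$ are eigenvectors of $\Lambda+K$, with eigenvalues $\omega_k\in[k^\beta,k^\beta+\|K\|]$. So the problem is severely ill-posed, and $\calH^\beta(e)=\Dom\Lambda=\calH^\beta(\varphi)$. Corollary~\ref{cor} gives the first claim.

Let $a=\sum k^{-1/2-\chi}\varphi_k$ and $K=\eps\,a\otimes a$. Then $(\Lambda+K)\varphi_1=\varphi_1+\eps a$ has exact order $\chi$ in $\varphi$, and hence in $e$ by Lemma~\ref{lem-scales}(c). Dividing its coordinates in $e$ by $\omega_k$ shows that $\varphi_1$ has exact order $\beta+\chi$ in $e$. Apply Theorem~\ref{thm-exact} with $z=\lambda_1^{-1}\varphi_1$.
\end{proof}

\subsection{The backward heat equation with a Mat\'ern prior}\label{sub-heat}

The slowly recovered truths above have finite smoothness in $e$. We now turn to truths that are infinitely smooth in both bases.

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary, let $\calH=L^2(\Omega)$, and let the noise be white. Denote the Dirichlet and Neumann Laplacians by $\Delta_{\rm D}$ and $\Delta_{\rm N}$. For $T>0$ and $\nu>d/2$, put
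\[
G=e^{T\Delta_{\rm D}},\qquad A=1-\Delta_{\rm N},\qquad\calC=A^{-\nu}.
\]
By Weyl's law, the eigenvalues of $A$ and the eigenvalues $\omega_k$ of $-\Delta_{\rm D}$ are of order $k^{2/d}$. So $p=2\nu/d$ and $\beta=2/d$. The space $C_c^\infty(\Omega)$ is contained in $\calH^t(\varphi)\cap\calH^t(e)$ for every $t$.

\begin{theorem}\label{thm-heat}
In this model, let $u_0\in C_c^\infty(\Omega)$ be nonzero.
\begin{itemize}
\item[(a)] If $\nu$ is an integer, the posterior with $R_n=n^{1/4}$ contracts at rate $(\log n)^{-c}$ for every $c>0$.
\item[(b)] If $\nu$ is not an integer, there is a least integer $j\ge0$ such that $A^{\nu+j}u_0$ does not vanish identically on $\partial\Omega$. The exact rate at $u_0$ is
\[
(\log n)^{-(\nu+j+1/4)}.
\]
If $u_0\ge0$, then $j=0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $0<s<1/2$ we have $[L^2,H^1]_s=H^s(\Omega)=[L^2,H_0^1]_s$ \cite[Chapter~1, Theorems~11.1 and 11.6]{LM}. The outer spaces are $\calH^{s/d}(\varphi)$ and $\calH^{s/d}(e)$, so Assumption~\ref{assum} holds. Put $z=A^\nu u_0$. If $\nu$ is an integer, then $z\in C_c^\infty(\Omega)$, and (a) follows from Theorem~\ref{thm-sets}. Assume from now on that $\nu$ is not an integer.

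\smallskip\noindent\textbf{Boundary values.}
By elliptic regularity, $\bigcap_i\Dom A^i$ embeds continuously in $C^\infty(\overline\Omega)$. This space contains $u_0$ and $z$. For $x\in\partial\Omega$ put $H_x(t)=(e^{-tA}u_0)(x)$. This function is smooth on $[0,\infty)$, and it decays exponentially together with its derivatives. It vanishes to infinite order at $t=0$, because every $A^iu_0$ has compact support.

For non-integer $s>0$ and $l=\lceil s\rceil$, the spectral theorem and $l$ integrations by parts give
\begin{equation}\label{trace}
(A^su_0)(x)=\frac{(-1)^l}{\Gamma(l-s)}\int_0^\infty t^{l-s-1}H_x^{(l)}(t)\,dt
=\frac1{\Gamma(-s)}\int_0^\infty t^{-s-1}H_x(t)\,dt .
\end{equation}

We claim that $H_x\not\equiv0$ for some $x\in\partial\Omega$. Otherwise, by uniqueness of Dirichlet series, the projection $\psi$ of $u_0$ on any eigenspace of $A$ vanishes on $\partial\Omega$. Its normal derivative vanishes too. Extended by zero, $\psi$ is then a compactly supported solution of a Helmholtz equation on $\mathbb R^d$, so its Fourier transform vanishes almost everywhere. This would give $u_0=0$. Fix $x$ with $H_x\not\equiv0$.

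\smallskip\noindent\textbf{Existence of $j$.}
If $u_0\ge0$, then $H_x\ge0$, and \eqref{trace} gives $z(x)\ne0$. So $j=0$.

In general, the Neumann heat kernel is at most $C\max(1,t^{-d/2})e^{-c|x-x'|^2/t}$ \cite[Theorem~3.2.9]{Dav}. Since $u_0$ vanishes near $x$, we get $|H_x(t)|\lesssim e^{-c'/t}$ for some $c'>0$. So $F(r)=r^{\nu-1}H_x(1/r)$ is integrable on $(0,\infty)$ and decays exponentially. Its Fourier transform is therefore analytic in a strip. As $F\not\equiv0$, some moment $\int_0^\infty r^iF(r)\,dr$ is nonzero. By \eqref{trace}, this moment equals $\Gamma(-\nu-i)\,(A^{\nu+i}u_0)(x)$. Hence $j$ exists.

\smallskip\noindent\textbf{The rate.}
The functions $A^iz=(1-\Delta)^iz$ vanish on $\partial\Omega$ for $i<j$. Green's formula gives
\[
\ip{z}{e_k}=(1+\omega_k)^{-j}\ip{A^jz}{e_k}.
\]
By Lemma~\ref{lem-boundary}, $A^jz$ has exact order $1/(2d)$ in $e$. So $z$ has exact order $t=(2j+1/2)/d$. Theorem~\ref{thm-exact} applies, and $(p+t)/\beta=\nu+j+1/4$.
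\end{proof}

\begin{remark}
The same mechanism costs a power of $n$ in the source problem $G=(-\Delta_{\rm D})^{-1}$, which has the same bases and $\alpha=2/d$. Let $u_0\in C_c^\infty(\Omega)$ be nonnegative and nonzero. For integer $\nu$, Theorem~\ref{thm-sets} gives the rate $\xi_n((2\nu+4)/d)$. For non-integer $\nu$, Theorem~\ref{thm-exact} gives the exact rate $\xi_n((2\nu+1/2)/d)$. When $d=1$, these are $n^{-6/17}$ for $\nu=1$ and $n^{-7/24}$ for $\nu=3/2$.
\end{remark}

\section{Minimax rates}\label{sec-minimax}

It remains to check that $\xi_n(\gamma)$ is the right benchmark, including for $\gamma>\gamma^*$. This shows that the losses above are caused by the prior.

\begin{proposition}
Under Assumption~\ref{assum}, for every $\gamma>0$,
\[
\inf_{\hat u}\ \sup_{\|u_0\|_{\varphi,\gamma}\le1}\mathbb E\|\hat u-u_0\|^2\asymp\xi_n(\gamma)^2 .
\]
\end{proposition}

\begin{proof}
Assumption~\ref{assum} does not involve $p$. For the upper bound we may therefore use the posterior mean of a prior with basis $\varphi$ and $p>\max(1,\gamma)$. The bounds \eqref{upper} are uniform over the ball.

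For the lower bound, choose orthonormal $\psi_1,\dots,\psi_N$ in $\operatorname{span}\{\varphi_1,\dots,\varphi_{2N}\}$ that are orthogonal to $e_1,\dots,e_N$. Put $\eps^2=(2N)^{-2\gamma}/N$. The vectors $\eps\sum\pm\psi_i$ lie in the ball. Changing one sign changes the law of the data by a Kullback--Leibler divergence of at most $2n\eps^2\rho_N^2$. This is at most $1$ if $N=\lceil KN_n\rceil$ with $K$ and $n$ large. Assouad's lemma \cite[Theorem~2.12]{Tsy} bounds the risk below by a constant times $N\eps^2\asymp\xi_n(\gamma)^2$.
\end{proof}

\appendix
\section{Auxiliary lemmas}

For Riesz bases $x,z$ and $s>0$, write $x\prec_sz$ if $\|(I-P^z_l)P^x_N\|\lesssim(N/l)^s$ for all $l\ge N\ge1$.

\begin{lemma}\label{lem-scales}
Let $0<t<s$.
\begin{itemize}
\item[(a)] If $\calH^s(x)\subset\calB^s(z)$, then $x\prec_sz$.
\item[(b)] If $x\prec_sz$, then $\calH^t(x)\subset\calH^t(z)$ and $\calB^t(x)\subset\calB^t(z)$.
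\item[(c)] If $x\prec_sz$ and $z\prec_sx$, then a vector of exact order $t$ in $x$ has exact order $t$ in $z$.
\item[(d)] If $u=\sum u_kx_k$ has exact order $t$ in $x$, then $\sum_{N<k\le QN}u_k^2\asymp N^{-2t}$ for some integer $Q$. Multiplying the $u_k$ by numbers of order $k^{-a}$, $a\ge0$, gives a vector of exact order $t+a$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The inclusion is continuous, so $\|(I-P^z_l)P^x_Nu\|\lesssim l^{-s}\|P^x_Nu\|_{x,s}\lesssim(N/l)^s\|u\|$.

(b) Let $B^x_0=P^x_1$ and $B^x_j=P^x_{2^j}-P^x_{2^{j-1}}$. The spaces $\calH^t(x)$ and $\calB^t(x)$ consist of the $u$ for which $(2^{jt}\|B^x_ju\|)_j$ lies in $\ell^2$ and in $\ell^\infty$, respectively. We have $\|B^z_iB^x_j\|\lesssim2^{-s(i-j)_+}$, so
\[
2^{it}\|B^z_iu\|\lesssim\sum_j2^{t(i-j)-s(i-j)_+}\,2^{jt}\|B^x_ju\| .
\]
The kernel is summable in $i-j$, and Young's inequality applies.

(c) By (b), $E^z_N(u)\lesssim N^{-t}$. For $N=2^i$ and any integer $Q\ge1$,
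\[
(QN)^{-t}\lesssim E^x_{QN}(u)\lesssim E^z_N(u)+\sum_{j\le i}\Big(\frac{2^j}{QN}\Big)^s2^{-jt}\lesssim E^z_N(u)+Q^{-s}N^{-t},
\]
with constants independent of $Q$. For large $Q$ the last term is absorbed on the left. Monotonicity extends the resulting lower bound to all $N$.

(d) The block sum equals $E^x_N(u)^2-E^x_{QN}(u)^2$, which is of order $N^{-2t}$ if $Q$ is large. This block gives the lower bound in the second claim, and the upper bound is immediate.
\end{proof}

\begin{lemma}\label{lem-prob}
\begin{itemize}
\item[(a)] Let a random set $\calI$ contain each $k$ with probability $p_0$, and let $a_k\ge0$ be summable. Then $\PP(\sum_{k\in\calI}a_k\ge\frac{p_0}2\sum_ka_k)\ge p_0/2$.
\item[(b)] If $X$ is a Gaussian element of $\calH$ with mean $a\ne0$, then $\PP(\|X\|\le\eps\|a\|)\le\eps$ for $0<\eps\le1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $\sum a_k=1$. The random sum then lies in $[0,1]$ and has mean $p_0$, which gives the claim.

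(b) The variable $\ip{X}{a}/\|a\|^2$ is normal with mean $1$, and on the event in question it lies in $[-\eps,\eps]$. Whatever its variance, its density on $[-1/2,1/2]$ is at most $2/\sqrt{2\pi e}<1/2$.
\end{proof}

\begin{lemma}\label{lem-boundary}
In the setting of Subsection~\ref{sub-heat}, let $g\in C^\infty(\overline\Omega)$ not vanish identically on $\partial\Omega$. Then $g$ has exact order $1/(2d)$ in $e$.
\end{lemma}

\begin{proof}
Write $g_k=\ip{g}{e_k}$. Minimizing coordinate by coordinate gives
\[
\Phi(h):=\inf_{f\in H_0^1}\big(\|g-f\|^2+h^2\|\nabla f\|^2\big)=\sum_k\frac{h^2\omega_k}{1+h^2\omega_k}\,g_k^2 .
\]
The choice $f=g\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/h\}$ shows that $\Phi(h)\lesssim h$. For $0<h<1$ we have the trace inequality $h\|\psi\|_{L^2(\partial\Omega)}^2\lesssim\|\psi\|^2+h^2\|\nabla\psi\|^2$ \cite[Theorem~1.5.1.10]{Gri}. Applied to $\psi=g-f$, it gives $h\lesssim\Phi(h)+h^2$. So $\Phi(h)\asymp h$ for small $h$.

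Put $\Theta(\omega)=\sum_{\omega_k>\omega}g_k^2$. Then $\Theta(\omega)\le2\Phi(\omega^{-1/2})\lesssim\omega^{-1/2}$. Summing over dyadic blocks, we get $\sum_{\omega_k\le\omega}\omega_kg_k^2\lesssim\omega^{1/2}$. Therefore
\[
ch\le\Phi(h)\le\Theta(\omega)+Ch^2\omega^{1/2}.
\]
Taking $h=\eps\omega^{-1/2}$ with $\eps$ small gives $\Theta(\omega)\gtrsim\omega^{-1/2}$ for large $\omega$. Finally, $\Theta(\omega_N)\le E^e_N(g)^2\le\Theta(\omega_N/2)$ and $\omega_N\asymp N^{2/d}$.
\end{proof}

\end{document}
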